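# Tight Worst-Case Rates for Full-Gradient Personalized Federated Learning via Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** `PFL-DA` trains a shared decoder and private encoders by local gradient steps and averaging. Each client also fits a personalized decoder, penalized toward the shared one with weight $\lambda$. The known bound on the squared personalized gradient after $T$ rounds is $O(\sqrt{\log T}/T^{1/4})$. We determine the best worst-case rate that any choice of stepsizes can give this algorithm. We consider $L$-smooth nonconvex losses with bounded gradients in unrestricted dimension, exact gradients, full participation of at least seven clients, $E\ge2$ local steps, and stepsizes at most $1/(EL)$. The optimal personalized rate is $\Theta(T^{-2/5})$ if $\lambda<L/2$ and $\Theta(T^{-4/5})$ if $L/2<\lambda\le L$. The optimal rate of the shared model is $\Theta(T^{-2/3})$. Constant stepsizes tuned to $T$ attain these rates. Each lower bound uses one instance against all stepsize sequences, so it also covers adaptive and random rules.

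**Keywords:** Client drift; Federated learning; Lower bounds; Nonconvex optimization; Personalization

## 1. Introduction

In federated learning (FL), devices train a model together while keeping their data. When the data differ across devices, each device often keeps a personalized model as well. Shi and Kontar (2023) proposed `PFL-DA` for this purpose. Private encoders absorb differences in the inputs, and personalized decoders absorb differences in the input–output relationship.

Their main theorem bounds the squared gradient by $O(\log T/\sqrt T)$ for the shared problem and by $O(\sqrt{\log T}/T^{1/4})$ for the personalized problem. They regard the gap as a cost of personalizing. Two questions remain: how fast can the algorithm converge, and must the personalized model be slower?

The difficulty is that one stepsize serves two purposes. Large steps let the personalized decoder make progress. They also increase client drift, which keeps the personalized objective moving. We resolve this tradeoff by separating the drift into two parts. The leading part is the gradient of a bounded function, so it can cause only a limited amount of motion. The next part is smaller by a factor of the stepsize, but it can push the model indefinitely. This second part determines the personalized rate.

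Our contributions, for smooth losses with bounded gradients, exact gradients and full participation, are as follows.

- We improve the personalized rate of the unchanged algorithm from $\sqrt{\log T}/T^{1/4}$ to $T^{-2/5}$. The bound holds for both gradients at one common round. When $\lambda>L/2$, the personalized rate improves to $T^{-4/5}$.
- For $E\ge2$, at least seven clients and $\lambda\ne L/2$, we prove matching lower bounds for every stepsize sequence in $[0,1/(EL)]$. The bounds also match in the gradient bound, the initial gap and the heterogeneity, with constants independent of $E$.
- We prove that the known $T^{-2/3}$ rate of the shared model is optimal in the same sense. With tuned stepsizes, the personalized model is therefore slower than the shared model below the threshold $\lambda=L/2$ and faster above it.

Section 1.1 reviews earlier work. Section 2 describes the model and algorithm, Section 3 states and illustrates the results, and Section 4 concludes. All proofs are in the supplementary materials.

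### 1.1. Related Work

**Partial personalization.** The shared part of `PFL-DA` is the `FedSim` algorithm. Pillutla et al. (2022) proved a $T^{-2/3}$ rate for it with exact gradients and full participation, so our upper bound for that part is not new. Chen et al. (2023) obtain $O(1/T)$ by adding a server stepsize or control variates, which changes the algorithm. Neither paper treats a second model that follows the first.

**Regularized personalization.** The penalty comes from `Ditto` (Li et al. 2021), whose analysis assumes convexity. Xie et al. (2024) give nonconvex guarantees for a related method with server distillation and separate stepsizes. Bounding stationarity by the variation of a moving objective is a familiar idea; see Hallak (2026). Combining that idea with the `FedSim` rate gives only $T^{-1/3}$ for the personalized decoder.

**Client drift.** Lim, Kim, and Moon (2025) describe federated averaging by a modified loss, and Mangold et al. (2024) expand its bias. Charles and Rush (2021) show that its update need not be a gradient field and can cycle. Moreau envelopes are standard potentials in nonconvex optimization (Davis and Drusvyatskiy 2019), and they describe proximal FL methods exactly (Malekmohammadi et al. 2021). Our potential and our drift example build on these ideas.

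**Lower bounds.** Woodworth, Patel, and Srebro (2020), Glasgow, Yuan, and Ma (2022), and Patel et al. (2026) prove lower bounds for local SGD on convex problems with a constant stepsize. Zhang et al. (2020) prove a nonconvex bound of order $1/T$ for a broad class of FL methods. We know of no published matching bounds for the personalized level of `PFL-DA`.

## 2. Model Description

### 2.1. Objectives

There are $N$ clients. Client $i$ has loss $F_i(w,\beta_i)$, where $w$ parameterizes a decoder and $\beta_i$ its private encoder. The shared problem minimizes $\frac1N\sum_iF_i(w,\beta_i)$. Given $(w,\beta_i)$, the personalized decoder $\gamma_i$ minimizes

$$\widetilde F_i(\gamma_i,\beta_i,w)=F_i(\gamma_i,\beta_i)+\lambda\|\gamma_i-w\|^2 .$$

### 2.2. Training Algorithm

We study Algorithms 1–3 of Shi and Kontar (2023). Round $t$ starts from $w_i^{t,0}=w^t$, $\beta_i^{t,0}=\beta_i^t$ and $\gamma_i^{t,0}=\gamma_i^t$. For $q=0,\dots,E-1$, each client computes

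$$
\begin{aligned}
(w_i^{t,q+1},\beta_i^{t,q+1})&=(w_i^{t,q},\beta_i^{t,q})-\eta_t\nabla F_i(w_i^{t,q},\beta_i^{t,q}),\\
\gamma_i^{t,q+1}&=\gamma_i^{t,q}-\eta_t\nabla_\gamma\widetilde F_i(\gamma_i^{t,q},\beta_i^t,w^t).
\end{aligned}
$$

Write $\hat w^{t,q}=\frac1N\sum_iw_i^{t,q}$. The next round starts from $w^{t+1}=\hat w^{t,E}$, $\beta_i^{t+1}=\beta_i^{t,E}$ and $\gamma_i^{t+1}=\gamma_i^{t,E}$.

The two quantities bounded in their Theorem 3.1 are

$$
\begin{aligned}
A_{t,q}&=\Big\|\frac1N\sum_i\nabla_wF_i(\hat w^{t,q},\beta_i^{t,q})\Big\|^2+\frac1N\sum_i\|\nabla_\beta F_i(\hat w^{t,q},\beta_i^{t,q})\|^2,\\
B_{t,q}&=\frac1N\sum_i\|\nabla_\gamma\widetilde F_i(\gamma_i^{t,q},\beta_i^{t,q},\hat w^{t,q})\|^2 .
\end{aligned}
$$

## 3. Theoretical Analysis

We use the following assumptions.

1. Each $\nabla F_i$ is $L$-Lipschitz, and $0\le\lambda\le L$.
2. $\|\nabla F_i\|\le G$ everywhere, and $\lambda\|\gamma_i^1-w^1\|\le G$.
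3. The averages $\frac1N\sum_iF_i$ and $\frac1N\sum_i\widetilde F_i$ start within $D$ of their infima, where $D\ge G^2/L$.
4. For some $\zeta\in[0,G]$ and all $t\le T$,
$$\frac1N\sum_i\Big\|\nabla_wF_i(w^t,\beta_i^t)-\frac1N\sum_j\nabla_wF_j(w^t,\beta_j^t)\Big\|^2\le\zeta^2 .$$

These add nothing to the assumptions of Shi and Kontar. The conditions $\lambda\le L$ and $D\ge G^2/L$ are met by enlarging $L$ and $D$, and Assumption 4 always holds with $\zeta=G$. Their bound on $\nabla\widetilde F_i$ cannot hold on the whole space when $\lambda>0$, and we need it only at the starting point.

### 3.1. Convergence

Let $h_t=E\eta_t$, $S=\sum_{t\le T}h_t$ and $\nu=|2\lambda/L-1|$. Define

$$\bar A=\frac1S\sum_{t\le T}h_tA_{t,0},\qquad \bar B=\frac1S\sum_{t\le T}h_tB_{t,0}.$$

These averages dominate the corresponding minima over $t$ and $q$. The letters $c$ and $C$ denote positive absolute constants.

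**Theorem 3.1.** *Suppose Assumptions 1–4 hold and $1/(8L)\ge h_1\ge\dots\ge h_T>0$. Put*

$$U=\frac{D+L^4\zeta^2\sum_{t\le T}h_t^5}{S}.$$

*Then*

$$\bar A\le C\,\frac{D+L^2\zeta^2\sum_{t\le T}h_t^3}{S},\qquad \bar B\le C\Big(\frac DS+G\sqrt U\Big).\tag{1}$$

*If $\lambda>L/2$, then also*

$$\bar B\le C\nu^{-2}U.\tag{2}$$

The gain comes from the fifth power in $U$. The usual drift analysis gives the third power.

For the original schedule $h_t=h_1/\sqrt t$, the theorem gives $O(T^{-1/2})$ and $O(T^{-1/4})$, with no logarithms. The schedule $h_t=h_1t^{-1/5}$ does not need to know $T$ and gives $\bar A+\bar B=O(T^{-2/5}\sqrt{\log T})$. To state the tuned rates, set

$$\rho=\frac{LD}{T},\qquad \alpha_T=\max\{\rho,(\zeta\rho)^{2/3}\},\qquad \delta_T=\max\{\rho^{1/2},\zeta^{1/5}\rho^{2/5}\}.$$

**Corollary 3.2.** *Suppose Assumptions 1–4 hold and $T\ge LD/G^2$.*

*(a) With $h_t=\frac1{8L}\min\{1,(\rho/\zeta^2)^{1/3}\}$, we have $\bar A\le C\alpha_T$.*

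*(b) With $h_t=\frac1{8L}\min\{1,(\rho/\zeta^2)^{1/5}\}$, we have $\bar A+\bar B\le CG\delta_T$.*

*(c) With the stepsize of (b) and $\lambda>L/2$, we have $\bar B\le C\nu^{-2}\delta_T^2$.*

*When $\zeta=0$, both minima are read as $1$.*

### 3.2. Lower Bounds

No other stepsize rule in the range below improves these orders. An *instance* consists of the losses and the starting point.

**Theorem 3.3.** *Fix $E\ge2$, $N\ge7$, $L,G>0$, $\lambda\in[0,L]$, $\zeta\in[0,G]$, $D\ge G^2/L$ and $T\ge LD/G^2$. In each case below there is one instance with the following property. For every sequence $\eta_1,\dots,\eta_T\in[0,1/(EL)]$, Assumptions 1–4 hold and, for all $t\le T$ and $q<E$:*

*(a) $A_{t,q}\ge c\,\alpha_T$;*

*(b) if $\lambda<L/2$, then $B_{t,q}\ge c_\nu G\delta_T$, where $c_\nu>0$ depends only on $\nu$;*

*(c) if $\lambda>L/2$, then $B_{t,q}\ge c\,\delta_T^2$.*

The instance is fixed before the stepsizes are. The theorem therefore covers line searches, random stepsizes, and rules that know the losses. The instance in (b) has dimension $O((G/\delta_T)^{1/2})$. Those in (a) and (c) use one and two coordinates.

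Table 1 summarizes the results under the original assumptions, that is, with $\zeta=G$.

**Table 1.** Worst-case squared gradients after $T$ rounds, in the setting of Theorem 3.3.

| Quantity | Shi and Kontar (2023) | Best possible stepsizes |
|---|---|---|
| Shared | $O(T^{-1/2}\log T)$ | $\Theta(T^{-2/3})$ |
| Personalized, $\lambda<L/2$ | $O(T^{-1/4}\sqrt{\log T})$ | $\Theta(T^{-2/5})$ |
| Personalized, $\lambda>L/2$ | $O(T^{-1/4}\sqrt{\log T})$ | $\Theta(T^{-4/5})$ |

The proof of (b) also gives $B_{t,q}\ge c_\nu G\sqrt{D/S}$ for any prescribed schedule in the same range with $S\ge D/G^2$. So when $\lambda<L/2$, the exponent $1/4$ is exact for the original schedule.

### 3.3. Mathematical Proof of Concept

A small example explains the exponents. Take seven clients with a scalar shared parameter $y$ and losses

$$\sin(y+2\pi i/7)+\tfrac12\sin(2y+4\pi i/7).$$

Their average is identically zero. Nevertheless, the expansion in Lemma S.3 shows that a round with two local steps gives $y^{t+1}=y^t+\frac34\eta^3+O(\eta^4)$, wherever $y^t$ is. The shared parameter moves forever in one direction.

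The rest of this section is informal. Add the loss $\delta(y-x)$, cut off near zero, and start with a gap $y-x$ of order $1/\delta$. The coordinate $x$ advances by $h\delta$ per round. Large steps do not close the gap, because the drift then moves $y$ away faster. The gap shrinks only when $h\lesssim\sqrt\delta$, and then by $O(\delta^{3/2})$ per round. Thus $x$ keeps moving for about $\delta^{-5/2}$ rounds under any stepsizes, which allows $\delta\asymp T^{-2/5}$.

A strongly regularized decoder trails $x$ with a squared gradient of order $\delta^2$. A weakly regularized decoder can be led along a long curve, where its squared gradient is of order $\delta$. These two cases give the exponents $4/5$ and $2/5$.

## 4. Conclusion

In the setting of Theorem 3.3, the best worst-case personalized rate of `PFL-DA` changes from $T^{-2/5}$ to $T^{-4/5}$ as $\lambda$ crosses $L/2$. Constant stepsizes attain both rates.

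The lower bounds concern the algorithm as published, with plain averaging and one stepsize for all variables. Methods that correct the drift or train the two levels in sequence can be faster. At $\lambda=L/2$ we prove the $T^{-2/5}$ upper bound but do not show that it is tight. The weakly regularized case in fixed dimension also remains open, as do the exact rates with stochastic gradients.

## Supplementary Materials

Replace $F_i(\cdot)$ by $(L/G^2)F_i(G\,\cdot/L)$. This maps $(\eta_t,\lambda,\zeta,D)$ to $(L\eta_t,\lambda/L,\zeta/G,LD/G^2)$ and divides $A$ and $B$ by $G^2$. We may therefore assume

$$L=G=1,\qquad \lambda,\zeta\le1\le D .$$

Constants in $O(\cdot)$ are absolute.

### S.1. Proof of Theorem 3.1

**Lemma S.1.** *Under Assumptions 1 and 2, if $\eta_t\le1/2$ and $h_t\le1$ for all $t$, then $2\lambda\|\gamma_i^{t,q}-w^t\|\le4$ for all $i$, $t$ and $0\le q\le E$.*

*Proof.* Let $u_q=2\lambda\|\gamma_i^{t,q}-w^t\|$ and suppose $u_0\le4$, as holds for $t=1$. The update gives $u_{q+1}\le(1-2\lambda\eta_t)u_q+2\lambda\eta_t$, so

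$$u_q\le1+3(1-2\lambda\eta_t)^q\le4 .$$

Put $a=2\lambda h_t\le2$. Since $e^{-a}\le1-a/3$ on $[0,2]$, we have $u_E\le4-a$. Because $\|w^{t+1}-w^t\|\le h_t$, replacing $w^t$ by $w^{t+1}$ adds at most $a$. ∎

Consider vectors $z=(w_i,\beta_i)_{i\le N}$ with the Euclidean norm $\|z\|^2=\frac1N\sum_i\|(w_i,\beta_i)\|^2$. In this space, $f(z)=\frac1N\sum_iF_i(w_i,\beta_i)$ has gradient $(\nabla F_i)_{i\le N}$, which is $1$-Lipschitz and has norm at most $1$.

Let $\Pi$ be the orthogonal projection that averages the $w_i$, and let $z^t=(w^t,\beta_i^t)_{i\le N}$. Then

$$A_{t,0}=\|\Pi\nabla f(z^t)\|^2,\qquad \|(I-\Pi)\nabla f(z^t)\|\le\zeta .$$

Writing $z^{t,q}$ for the local iterates, one round is

$$z^{t+1}=z^t-h_td_t,\qquad d_t=\frac1E\sum_{q<E}\Pi\nabla f(z^{t,q}).$$

**Lemma S.2.** *Under the hypotheses of Theorem 3.1,*

$$\sum_{t\le T}h_t\|d_t\|^2\le3D+26\zeta^2\sum_{t\le T}h_t^5,\qquad A_{t,0}\le3\|d_t\|^2+4h_t^2\zeta^2 .$$

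*Proof. Step 1: a potential.* For $0<\mu\le1/8$, define the Moreau envelope

$$M_\mu(z)=\min_u\Big\{f(u)+\frac{\|u-z\|^2}{2\mu}\Big\},$$

and let $M_0=f$. For a $1$-weakly convex $f$ and $\mu<1$, the minimizer $p_\mu$ is unique and $M_\mu$ is differentiable with gradient $(z-p_\mu)/\mu$ (Davis and Drusvyatskiy 2019). Hence

$$p_\mu=z-\mu\nabla f(p_\mu),\qquad \nabla M_\mu(z)=\nabla f(p_\mu).$$

It follows that $\nabla M_\mu$ is $\frac87$-Lipschitz.

Let $0\le\mu'\le\mu$ and $b=\nabla f(p_\mu)$. Testing $M_{\mu'}(z)$ at $z-\mu'b$ and using that $f$ is $1$-Lipschitz gives

$$M_{\mu'}(z)\le M_\mu(z)+(\mu-\mu')\big(\|b\|-\tfrac12\|b\|^2\big)\le M_\mu(z)+\tfrac12(\mu-\mu').$$

The potential $\Psi_t=\frac1E\sum_{q<E}M_{q\eta_t}$ therefore satisfies

$$f-\frac{h_t}4\le\Psi_t\le f,\qquad \Psi_{t+1}\le\Psi_t+\frac{h_t-h_{t+1}}4.\tag{3}$$

*Step 2: comparison with one round.* Drop the index $t$, write $z_q=z^{t,q}$, and put $a=\|\nabla f(z)\|$. For $q\le E$ and $\mu\le h$,

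$$\|\nabla f(z_q)\|\le(1+\eta)^qa\le\tfrac87a,\qquad \|\nabla f(p_\mu)\|\le\frac a{1-\mu}\le\tfrac87a .$$

So all the points $z_q$ and $p_\mu$ lie within $\frac87ha$ of $z$. The identity

$$z_q-p_{q\eta}=\eta\sum_{j<q}\big(\nabla f(p_{q\eta})-\nabla f(z_j)\big)$$

then gives $\|z_q-p_{q\eta}\|\le3h^2a$. Consequently,

$$\|d-\Pi\nabla\Psi(z)\|\le3h^2a,\qquad \|d-\Pi\nabla f(z)\|\le\tfrac87ha.\tag{4}$$

The second bound implies $a\le\|d\|+a/7+\zeta$, so $a\le\frac76(\|d\|+\zeta)$. It also gives $\|\Pi\nabla f(z)\|\le\frac76\|d\|+\frac43h\zeta$, which proves the claim about $A_{t,0}$.

*Step 3: descent.* Since $\Pi d=d$, smoothness and the first bound in (4) yield

$$
\begin{aligned}
\Psi(z-hd)-\Psi(z)&\le-h\|d\|^2+\tfrac72h^3\|d\|(\|d\|+\zeta)+\tfrac47h^2\|d\|^2\\
&\le-\tfrac12h\|d\|^2+13h^5\zeta^2 .
\end{aligned}
$$

The last line uses $h\le1/8$ and $\frac72h^2\zeta\|d\|\le\frac14\|d\|^2+\frac{49}4h^4\zeta^2$. Summing over $t$ with (3) gives

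$$\tfrac12\sum_th_t\|d_t\|^2\le D+\frac{h_1}4+13\zeta^2\sum_th_t^5 .$$

Since $D\ge1$, the lemma follows. ∎

The bound on $\bar A$ in (1) follows directly from Lemma S.2.

*The general bound on $\bar B$.* Let $H_t=\frac1N\sum_i\widetilde F_i(\gamma_i^t,\beta_i^t,w^t)$. The function $\widetilde F_i$ is $3$-smooth in $\gamma$. Each local step therefore lowers it by at least $\frac{13}{16}\eta_t$ times the squared gradient. Within a round, the gradient norm stays at least $1-3h_t\ge\frac58$ times its initial value. The $\gamma$ updates thus lower the average by at least $h_tB_{t,0}/4$.

Next, move $(\beta_i^t,w^t)$ to $(\beta_i^{t+1},w^{t+1})$. By Lemma S.1, this raises $\widetilde F_i$ by at most $\|\beta_i^{t+1}-\beta_i^t\|+4\|w^{t+1}-w^t\|$. The average of these terms is at most $5h_t\|d_t\|$. Hence

$$H_{t+1}\le H_t-\tfrac14h_tB_{t,0}+5h_t\|d_t\| .$$

Summing and applying the Cauchy–Schwarz inequality,

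$$S\bar B\le4D+20\Big(S\sum_th_t\|d_t\|^2\Big)^{1/2}.$$

Lemma S.2 now gives (1).

*The bound for $\lambda>1/2$.* Here $\nu=2\lambda-1$. One local step changes the gradient $b=\nabla_\gamma\widetilde F_i$ to $(1-2\lambda\eta_t)b+e$, where $e$ is the change in the decoder gradient of $F_i$. Since $\|e\|\le\eta_t\|b\|$, the norm is multiplied by at most $1-\nu\eta_t$.

Moving $(\beta_i,w)$ changes this gradient by at most $\|\beta_i^{t+1}-\beta_i^t\|+2\|w^{t+1}-w^t\|$. Therefore

$$B_{t+1,0}^{1/2}\le\big(1-\tfrac12\nu h_t\big)B_{t,0}^{1/2}+3h_t\|d_t\| .$$

By convexity of the square,

$$B_{t+1,0}\le\big(1-\tfrac12\nu h_t\big)B_{t,0}+18\nu^{-1}h_t\|d_t\|^2 .$$

Summing, and using $B_{1,0}\le9\le9D$ and Lemma S.2, proves (2). ∎

### S.2. Proof of Corollary 3.2

Here $\rho=D/T\le1$, so $\delta_T\le1$. In (a), we have $D/S=8\alpha_T$ and $\zeta^2h^2\le\alpha_T$. In (b) and (c), we have $D/S=8\delta_T^2$, $\zeta^2h^4\le\delta_T^2$ and $\zeta^2h^2\le\delta_T$. Substituting into (1) and (2) gives the claims. ∎

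### S.3. Building Blocks for the Lower Bounds

From now on, $E\ge2$, $N\ge7$, $T\ge D$ and $0\le h_t\le1$. We use two families of periodic functions:

$$P_i^{\rm I}(u)=\sin\Big(u+\frac{2\pi i}N\Big)+\frac12\sin\Big(2u+\frac{4\pi i}N\Big),\qquad P_i^{\rm II}(u)=-\cos\Big(\frac{2\pi i}N\Big)\cos u .$$

In both families, $\sum_iP_i=0$, $|P_i|\le2$, $|P_i'|\le2$ and $|P_i''|\le3$. Terms of the form $\zeta^2P_i(y/\zeta)$ are omitted when $\zeta=0$.

**Lemma S.3 (drift).** *There is an absolute $\kappa_0>0$ such that the following holds for $0<\kappa\le\kappa_0$ and $\delta\ge0$. Let every client take $E$ steps of size $\eta=h/E$ from $y$ on the function $\kappa\zeta^2P_i(y/\zeta)+\delta y$, and let $y^+$ be the average result. For family I,*

$$y^+-y\ge\frac{\zeta(\kappa h)^3}{16}-2h\delta.\tag{5}$$

*For family II, if $\zeta>0$ and $\sin(2y/\zeta)\ge1/2$, then*

$$y^+-y\ge\frac{\zeta(\kappa h)^2}{64}-2h\delta.\tag{6}$$

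*Proof.* The term $\delta y$ changes each local endpoint by at most $h\delta(1+3\kappa\eta)^E\le2h\delta$. It is therefore enough to treat $\delta=0$ and $\zeta>0$.

Put $u=y/\zeta$, $\tau=\kappa\eta$, $a=E\tau$ and $g=P_i'$. The local iteration is $u_{q+1}=u_q-\tau g(u_q)$. The function $g$ and its first three derivatives are bounded by $9$. Starting from $u_q=u+O(a)$ and substituting twice into the iteration gives, uniformly in $q\le E$,

$$u_q=u-q\tau g+\binom q2\tau^2gg'+O(a^3),$$

where $g$ and its derivatives are evaluated at $u$. One more substitution gives

$$u_E-u=-ag+\binom E2\tau^2gg'-\tau^3\Big[\binom E3g\,g'^2+\frac12\Big(\sum_{q<E}q^2\Big)g^2g''\Big]+O(a^4).\tag{7}$$

For family I, $g$ is a shift of $\cos u+\cos2u$. Each displayed term in (7) is a trigonometric polynomial of degree at most $6$. Its average over $N\ge7$ equally spaced shifts equals its mean over a period. The means of $g$, $gg'$, $gg'^2$ and $g^2g''$ are $0$, $0$, $3/4$ and $-3/2$.

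Since $\sum_{q<E}q^2=\binom E3+\binom{E+1}3$, the average displacement is

$$\frac34\binom{E+1}3\tau^3+O(a^4)\ge\frac3{32}a^3-O(a^4).$$

This proves (5) for small $\kappa_0$.

For family II, the client average of $g$ is $0$ and that of $gg'$ is $\frac14\sin2u$. Since $\binom E2\ge E^2/4$, the average displacement is at least $a^2/32-O(a^3)$. This proves (6). ∎

Define the ramp

$$\psi(r)=\begin{cases}r,&r\ge1/8,\\ 2(r+1/8)_+^2,&r<1/8.\end{cases}$$

It is nonnegative, and its derivative is $4$-Lipschitz with values in $[0,1]$. Set

$$R_i(y,x)=\kappa\zeta^2P_i^{\rm I}(y/\zeta)+\psi(\delta(y-x)).$$

The gradient of $R_i$ is bounded by $2\kappa+2\delta$ and is $(3\kappa+8\delta^2)$-Lipschitz.

**Lemma S.4 (persistent motion).** *Let $0<\kappa\le\min\{\kappa_0,1/4\}$. There is a constant $0<c_1\le\kappa/48$, depending only on $\kappa$, such that the following holds for $0<\delta\le c_1\delta_T$. Run the shared updates on the $R_i$, with $y$ shared and $x$ either shared or private. Start all clients at the same point, with $\delta(y^1-x^1)=D/2$. Then, for every stepsize sequence and every $t\le T$, we have $\delta(y^t-x^t)\ge D/4$, and each local step increases $x$ by exactly $\eta_t\delta$.*

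*For a prescribed schedule with $S\ge D$, the same conclusion holds whenever $0<\delta\le c_1\sqrt{D/S}$.*

*Proof.* Suppose $\delta(y^t-x^t)\ge D/4$. Within round $t$, each local coordinate moves by at most $1$. The argument of $\psi$ therefore stays above $1/4-2\delta\ge1/8$, where $\psi'=1$. Thus $x$ moves as claimed on every client.

By (5), the gap $y-x$ changes by at least $\zeta\kappa^3h_t^3/16-3h_t\delta$. This is negative only if $\zeta\kappa^3h_t^2<48\delta$. So $\delta(y-x)$ loses at most

$$3\delta^2\min\Big\{1,\Big(\frac{48\delta}{\kappa^3\zeta}\Big)^{1/2}\Big\}$$

per round.

If $\delta_T=(D/T)^{1/2}$, the total loss in $T$ rounds is at most $3c_1^2D$. If $\delta_T=\zeta^{1/5}(D/T)^{2/5}$, it is at most $21\kappa^{-3/2}c_1^{5/2}D$. Both are at most $D/4$ for small $c_1$, which closes the induction. For a prescribed schedule, the total loss is at most $3\delta^2S\le3c_1^2D$. ∎

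The next lemma turns slow motion of $x$ into a much larger gradient for another variable, which stays in a bounded set.

**Lemma S.5 (follower).** *There are absolute constants $K$, $m_0$ and $c_0>0$ with the following property. For every integer $m\ge m_0$, with $\epsilon=1/m$, there are a unit vector $v^1\in\mathbb R^{2m}$ and a smooth function $Q:\mathbb R^{2m}\times\mathbb R\to[0,K]$. The gradient and Hessian of $Q$ have norm at most $K$, and $Q(v,x)=0$ when $\|v\|\le1/2$.*

*Start from $v^1$ and $x^1=1$. For arbitrary $\tau_t\in[0,1/E]$, set $v^{t,0}=v^t$ and*

$$x^{t,q}=x^t+\frac{q\tau_t\epsilon^2}{10},\qquad v^{t,q+1}=v^{t,q}-\tau_t\nabla_vQ(v^{t,q},x^t),\qquad (v^{t+1},x^{t+1})=(v^{t,E},x^{t,E}).$$

*Then $\|v^{t,q}\|\le2$ and $\|\nabla_vQ(v^{t,q},x^{t,q})\|\ge c_0\epsilon$ for all $t$ and $q$.*

*Proof. Step 1: a long curve.* Define

$$\xi(s)=m^{-1/2}\big(\cos(ks/m),\ \sin(ks/m)\big)_{k=1}^m .$$

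This curve has period $2\pi m$ and lies on the unit sphere. All its derivatives have norm at most $1$, and $\|\xi'\|^2\ge1/3$.

If two parameters are at circular distance $\ell\le\pi m$, the squared distance between their points is $\frac2m\sum_k(1-\cos(k\ell/m))$. For $\ell\le2\pi$, the terms with $k\le m/2$ show that this is at least $c\ell^2$, because $1-\cos b\ge2b^2/\pi^2$ on $[0,\pi]$. For $\ell\ge2\pi$,

$$\Big|\sum_k\cos(k\ell/m)\Big|\le\frac1{\sin(\ell/(2m))}\le\frac{\pi m}\ell\le\frac m2,$$

so the squared distance is at least $1$. Hence the distance is at least $c_2\min\{1,\ell\}$ for an absolute $c_2>0$.

*Step 2: coordinates near the curve.* Choose an absolute $r_0>0$ with $2r_0<c_2$ and $r_0+2r_0/c_2\le1/6$. Let $v$ be at distance less than $r_0$ from the curve.

Any two parameters with $\|v-\xi(s)\|<r_0$ are within $2r_0/c_2$ of each other. On the arc between them, $\|v-\xi(s)\|\le1/6$, so $\frac12\|v-\xi(s)\|^2$ has second derivative at least $1/6$. The nearest parameter $\theta(v)$ is therefore unique modulo $2\pi m$.

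Put $n(v)=v-\xi(\theta(v))$. The implicit function theorem, applied to $\langle n,\xi'(\theta)\rangle=0$, shows that $\theta$ is smooth and

$$\nabla\theta=\frac{\xi'(\theta)}{\|\xi'(\theta)\|^2-\langle n,\xi''(\theta)\rangle},\qquad \nabla\tfrac12\|n\|^2=n,\qquad n\perp\nabla\theta.\tag{8}$$

The denominator lies in $[1/6,7/6]$, so $\|\nabla\theta\|^2\in[1/5,36]$. Differentiating (8) bounds the Hessians of $\theta$ and $\|n\|^2$ by absolute constants.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,r_0^2/4]$ and to $0$ on $[r_0^2/2,\infty)$. Within distance $r_0$ of the curve, define

$$Q(v,x)=\chi(\|n\|^2)\Big[\tfrac12\|n\|^2+1-\cos\big(x-\epsilon\theta(v)\big)\Big],$$

and let $Q=0$ elsewhere. This is well defined because $\epsilon\cdot2\pi m=2\pi$, and it has the stated bounds. Take $v^1=\xi(0)$.

*Step 3: the iterates stay near the curve.* Write $\varphi=x-\epsilon\theta(v)$. Where $\chi=1$,

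$$\nabla_vQ=n-\epsilon\sin\varphi\,\nabla\theta.\tag{9}$$

Suppose $\|n(v)\|\le\epsilon$. By (8), a step of size $\tau\le1$ leads to

$$v^+=\xi(\theta)+(1-\tau)n+s\,\xi'(\theta),\qquad |s|\le6\tau\epsilon .$$

Comparing $v^+$ with $\xi(\theta+s)$ gives $\|n(v^+)\|\le(1-\tau)\epsilon+18\tau^2\epsilon^2\le\epsilon$ for large $m_0$. The step has length at most $7\tau\epsilon$, so the whole segment lies where $\chi=1$. In particular, all iterates have norm at most $2$.

Follow $\theta$ continuously along these segments. Taylor's formula and $n\perp\nabla\theta$ give

$$\theta(v^+)-\theta(v)=\tau\epsilon\sin\varphi\,\|\nabla\theta\|^2+O(\tau\epsilon^2).\tag{10}$$

*Step 4: the phase stays away from zero.* Let $\varphi_t=x^t-\epsilon\theta(v^t)$, so that $\varphi_1=1$. By (10), the phase changes by $O(\epsilon^2)$ within a round. Summing (10) over the round gives

$$\varphi_{t+1}-\varphi_t=E\tau_t\epsilon^2\Big[\frac1{10}-b_t\sin\varphi_t+O(\epsilon)\Big],\qquad b_t\in[1/5,36].$$

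For large $m_0$, the bracket is positive when $\varphi_t\in[0,1/500]$ and negative when $\varphi_t\in[1,\pi/2]$. The increments are $O(\epsilon^2)$, so $\varphi_t$ remains in $[1/1000,\pi/2]$.

The phase at $(v^{t,q},x^{t,q})$ is within $O(\epsilon^2)$ of $\varphi_t$, so its sine is at least $1/2000$. The two terms in (9) are orthogonal, which gives $\|\nabla_vQ\|\ge\epsilon/(2000\sqrt5)$. ∎

### S.4. Proof of Theorem 3.3

**Part (b).** Here $\nu=1-2\lambda>0$. Define

$$\omega(v)=\begin{cases}\|v\|^2,&\|v\|\le1/4,\\ \frac18-(\frac12-\|v\|)_+^2,&\|v\|>1/4.\end{cases}$$

Then $0\le\omega\le1/8$ and $\|\nabla\omega\|\le1/2$. Its radial and tangential second derivatives lie in $[-2,2]$, so $\nabla\omega$ is $2$-Lipschitz.

Let $\kappa$ be a sufficiently small absolute multiple of $\nu$. Let $m\ge m_0$ be the least integer with

$$\delta:=\frac{\kappa}{80m^2}\le c_1\delta_T .$$

Since $\delta_T\le1$, we have $\delta\ge c'_\nu\delta_T$ for some $c'_\nu>0$ depending only on $\nu$.

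Take the decoder $w=(y,v)$, the encoder $\beta_i=x$, and

$$F_i(w,\beta_i)=R_i(y,x)+\frac\kappa{64}Q(8v,8x)-\lambda\omega(v).$$

Start from $x^1=1/8$, $w^1=(x^1+D/(2\delta),\,0)$ and $\gamma_i^1=(y^1,\,\xi(0)/8)$.

We first check Assumptions 1–3, for small $\kappa$.

- The smoothness constant is at most $2\lambda+(K+3)\kappa+8\delta^2\le1$.
- The gradient norm is at most $1/4+O(\kappa)\le1$, and $\lambda\|\gamma_i^1-w^1\|\le1$.
- Both averaged objectives start at no more than $D/2+O(\kappa)$ and are bounded below by $-1/16-O(\kappa)$. Both gaps are therefore at most $D$.

The $v$ coordinate of every local copy of $w$ stays at $0$, because $Q$ vanishes near $v=0$ and $\nabla\omega(0)=0$. So $(y,x)$ evolves as in Lemma S.4. All encoders coincide, and the clients' gradients differ only through the periodic term. That term has gradient at most $2\kappa\zeta$, which gives Assumption 4.

Write $\gamma_i=(\gamma_y,\gamma_v)$. When $\|\gamma_v\|\le1/4$, the penalty cancels $-\lambda\omega(\gamma_v)$. The part of $\widetilde F_i$ that depends on $\gamma_v$ is then exactly $\frac\kappa{64}Q(8\gamma_v,8x)$.

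The pair $(8\gamma_v,8x)$ therefore follows the recursion of Lemma S.5 with $\tau_t=\kappa\eta_t$, since $8\eta_t\delta=\tau_t\epsilon^2/10$. That lemma keeps $\|\gamma_v\|\le1/4$ and gives

$$B_{t,q}\ge\Big(\frac{\kappa c_0}{8m}\Big)^2\ge\kappa c_0^2\,\delta\ge c_\nu\delta_T .$$

For a prescribed schedule with $S\ge D$, the same argument applies with $\sqrt{D/S}$ in place of $\delta_T$.

**Part (c).** Let $\kappa$ be a small absolute constant and $\delta=c_1\delta_T$. Take $w=(y,x)$ and $F_i=R_i$, with no dependence on the encoder. Start from $\gamma_i^1=w^1=(D/(2\delta),0)$. Assumptions 1–4 hold as in part (b), and Lemma S.4 applies.

Write $\gamma_i=(\gamma_y,\gamma_x)$. Since $\lambda>1/2$, Lemma S.1 gives $\|\gamma_i^{t,q}-w^t\|\le4$. Hence

$$\delta(\gamma_y-\gamma_x)\ge\tfrac14-6\delta\ge\tfrac18,$$

so the personalized iterates also lie where $\psi'=1$.

The $x$ component of the gradient in $B_{t,q}$ is therefore $e_{t,q}=-\delta+2\lambda(\gamma_x^{t,q}-x^{t,q})$. The update of $\gamma$ uses $x^t$, while $x^{t,q}=x^t+q\eta_t\delta$. Thus

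$$e_{t,q}=(1-2\lambda\eta_t)^q\,e_{t,0}-2\lambda q\eta_t\delta,\qquad e_{t+1,0}=e_{t,E},\qquad e_{1,0}=-\delta .$$

We have $2\lambda\eta_t\le1$, so Bernoulli's inequality gives $(1-2\lambda\eta_t)^q\ge1-2\lambda q\eta_t$. By induction, $e_{t,q}\le-\delta$. Hence $B_{t,q}\ge\delta^2=c_1^2\delta_T^2$.

**Part (a).** Fix a small absolute $\kappa$. Let $\delta=c_3\sqrt{\alpha_T}$, with an absolute $c_3$ that is small in terms of $\kappa$. Take a scalar decoder $y$ and

$$F_i(y)=\kappa\zeta^2P_i^{\rm II}(y/\zeta)+\psi(\delta y),\qquad \gamma_i^1=y^1=\frac D{2\delta}.$$

Assumptions 1–4 hold as before. While $\delta y^t\ge D/4$, the local iterates stay where $\psi'=1$, and $A_{t,q}=\delta^2$. It remains to show that this lasts for $T$ rounds.

If $\rho\ge\zeta^2$, then $\alpha_T=\rho$, and we omit the periodic term. The quantity $\delta y$ loses at most $\delta^2$ per round. Its total loss is at most $c_3^2D\le D/4$.

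If $\rho<\zeta^2$, then $\delta=c_3(\zeta\rho)^{1/3}\le c_3\zeta$. A round moves $y$ by at most $\kappa\zeta+\delta\le\zeta/2$. Call the intervals

$$\zeta\Big[\frac\pi{12}+k\pi,\ \frac\pi{12}+1+k\pi\Big],\qquad k\in\mathbb Z,$$

*barriers*. On each of them, $\sin(2y/\zeta)\ge1/2$. By (6), a round that starts in a barrier decreases $y$ by at most

$$\max_{h\ge0}\Big\{2h\delta-\frac{\zeta\kappa^2h^2}{64}\Big\}=\frac{64\delta^2}{\kappa^2\zeta}.$$

Consider the last entry into a barrier from above before the first exit below it. This entry lands in the upper half of the barrier. Crossing the barrier therefore takes at least $\kappa^2\zeta^2/(128\delta^2)$ rounds that start inside it.

The interval $[D/(4\delta),D/(2\delta)]$ contains at least $D/(4\pi\zeta\delta)-2\ge D/(8\pi\zeta\delta)$ disjoint barriers. Reaching $\delta y<D/4$ thus takes at least

$$\frac{\kappa^2\zeta D}{1024\pi\delta^3}=\frac{\kappa^2}{1024\pi c_3^3}\,T$$

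rounds. This exceeds $T$ for small $c_3$. ∎
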